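# When Validation Can Replace Verification: Certifying Controllers from One-Step Transitions under a Volume Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned predictive controllers are often checked on held-out one-step transitions, although their stability proofs need conditions that hold at every state. This paper determines what such a check guarantees in closed loop. The setting is a deterministic plant, noise-free data, a smooth surrogate that is invertible in the state, and an $H$-step safety and convergence task with a random initial state. The plant may be discontinuous, but it compresses volume by at most a known factor $\kappa$ more than the surrogate. For every sampling density, we find the exact minimax failure probability in the limit of small prediction tolerance. It is given by optimal control problems on the surrogate with discount factor $\kappa\ge1$. We then give a sound test for a randomized one-step Lyapunov MPC whose Lyapunov function is unverified. For risk $\epsilon$ and confidence $1-\delta$, it uses $O(\epsilon^{-1}\ln(1/\delta)\sum_{t<H}\kappa^t)$ one-step experiments chosen in advance, in any dimension. No sampling density improves this order. Given a Lyapunov margin, a regular initial density and uniform controllability in a fixed number of steps, the test accepts inverse-polynomial model errors. Finally, an example shows that a Lipschitz bound in place of the volume bound can force exponentially many experiments in the dimension.

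## I. Introduction

A Model Predictive Controller (MPC) with a learned terminal cost and a learned surrogate can be built entirely from one-step transitions. This is attractive in safety-critical applications, since the new controller need not run on the plant before deployment. The Neural Lyapunov MPC of Mittal et al. [1] follows this route. Its guarantees assume a formally verified Lyapunov network and a uniform bound on the model error. Its experiments use validation instead, and its authors describe verification of large systems as open.

Validation shows that a condition fails on a small fraction of the sampled transitions. The closed loop does not follow the sampling distribution, and every trajectory may pass through that fraction. Common remedies use complete closed-loop trajectories [2], [3], exponentially many samples and a Lipschitz constant [4], or a supplied coefficient relating the data to the unknown closed loop [5].

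Our key contribution is an exact account of what one-step validation certifies when the plant's *volume contraction* is bounded. Such a bound often follows from physics. For example, Hamiltonian flows preserve volume whatever the forces are. For deterministic plants, noise-free data and finite horizons, we prove three results.

- **Theorem 1** gives the best risk that can be guaranteed from any sampling density, as the prediction tolerance tends to zero. One randomized policy, determined by known quantities, attains it. In the worst case, even a controller that knows the plant does no better.
- **Theorem 2** makes validation sound for the one-step MPC of [1]. The minimization becomes a soft minimization, and the test points come from surrogate rollouts. The number of experiments is independent of the dimension and of the Lyapunov network.
- **Theorem 3** shows that Lipschitz constants cannot replace the volume bound, and that randomization cannot in general be dropped.

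## II. Preliminaries and Assumptions

*a) Controlled dynamical system.* Consider
$$x(t+1)=f(x(t),u(t)),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb U=[-1,1]^m,$$
where $f$ is an unknown Borel map. We are given compact sets $\mathbb X_T\subseteq\mathbb X$, a horizon $H\geq1$, and a density $\rho_0$ on $\mathbb X$ for $x(0)$. Write $\mathcal Z=\mathbb X\times\mathbb U$.

A trajectory *succeeds* if $x(t)\in\mathbb X$ for all $t<H$ and $x(H)\in\mathbb X_T$. A controller $\pi$ may use randomness and memory. Its *risk* $\mathcal R(f,\pi)$ is the probability of not succeeding.

*b) Surrogate model.* The known surrogate $\hat f$ is $C^2$, and each $\hat f_u=\hat f(\cdot,u)$ is a diffeomorphism of $\mathbb R^n$. Set $J=|\det D_x\hat f|$.

*c) Volume bound.* For $\kappa\ge1$, let $\mathcal F_\kappa$ be the class of plants satisfying
$$\int_{\mathbb X}\varphi(f(x,u))\,J(x,u)\,dx\le\kappa\int_{\mathbb R^n}\varphi(y)\,dy\tag{1}$$
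for all $u\in\mathbb U$ and all Borel $\varphi\ge0$. We write
$$S=1+\kappa+\dots+\kappa^{H-1}.$$

If $f(\cdot,u)$ is injective and $C^1$, then (1) holds whenever $|\det D_xf|\ge J/\kappa$. For a smooth differential equation with a held input, injectivity is automatic, and the log-determinant is the time integral of the divergence. In general, (1) requires neither continuity nor stability.

*d) Validation and certification.* Let $\nu$ be a probability density on $\mathcal Z$, identified with its measure. A test set drawn from $\nu$ supports a statement of the form
$$f\in\mathcal F_\kappa(\mu,p)=\{f\in\mathcal F_\kappa:\ \nu(\|f-\hat f\|>\mu)\le p\}.$$
The error on the exceptional set can have any size.

A *procedure* observes $M$ exact transitions, and then returns a controller or abstains. Fix $\delta\in(0,1/2)$. The procedure *certifies risk $\epsilon$ with tolerance $\mu$* on a class $\mathcal F$ if it has two properties.

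- *Soundness.* For each $f\in\mathcal F$, it returns a controller of risk above $\epsilon$ with probability at most $\delta$.
- *Completeness.* For each $f\in\mathcal F$ with $\|f-\hat f\|\le\mu$ on $\mathcal Z$, it abstains with probability at most $\delta$.

*e) Approach rationale.* True and predicted trajectories can separate exponentially fast, so we compare their densities. Small errors are dangerous when they concentrate trajectories on a set that the data missed. Condition (1) limits this concentration to a factor $\kappa$ per step.

## III. Validated Lyapunov MPC

Section III-A finds the best guarantee available from a given sampling density. Section III-B gives an explicit controller and test. Section III-C examines their assumptions. All proofs are in the Appendix.

### A. The value of a validated surrogate

A *plan* is a successful trajectory $(x_0,u_0,\dots,u_{H-1},x_H)$ of the surrogate. For a continuous stage cost $c\ge0$ on $\mathcal Z$, define
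$$W_c(x)=\min_{\text{plans with }x_0=x}\ \sum_{t<H}\kappa^t c(x_t,u_t),$$
with $W_c(x)=\infty$ if there is no such plan. For $p\in(0,1)$, set
$$\Phi(p)=\sup\left\{\int\min\{1,W_c\}\,\rho_0\,dx\ :\ \int c\,d\nu\le p\right\}.\tag{2}$$
The plant does not appear in (2). One can read $c$ as the local frequency of gross model errors, whose total is limited by validation.

**Theorem 1. Exact certifiable risk.** *Under the assumptions of Section II:*

1. *For each $p$ there is a randomized Markov policy $\pi^\star$ with the following property. For every $\epsilon>\Phi(p)$, there is $\mu>0$ such that $\mathcal R(f,\pi^\star)\le\epsilon$ for all $f\in\mathcal F_\kappa(\mu,p)$.*
2. *For every $\epsilon<\Phi(p)$ and $\mu>0$, some $f\in\mathcal F_\kappa(\mu,p)$ has a set of initial states, of probability above $\epsilon$, from which no input sequence succeeds. Hence*
$$\lim_{\mu\downarrow0}\ \inf_\pi\ \sup_{f\in\mathcal F_\kappa(\mu,p)}\mathcal R(f,\pi)=\Phi(p).$$
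3. *From $M$ independent transitions sampled from $\nu$, every risk above $\Phi(1-\delta^{1/M})$ can be certified on $\mathcal F_\kappa$ with some positive tolerance. No procedure certifies a risk below $\Phi(1-(2\delta)^{1/M})$ with any positive tolerance.*

The lower bound in point 3 includes procedures that retrain the model or the controller on the data.

**Corollary 1. Sample size and global control.**

1. *For every $\nu$, $\Phi(p)\ge\min\{1,Sp\}$. Certifying a risk $\epsilon\in(0,1)$ on $\mathcal F_\kappa$ from independent samples of $\nu$, with positive tolerance, therefore requires*
$$M\ge(S/\epsilon-1)\ln\frac1{2\delta}.\tag{3}$$
2. *Let $\mathbb C$ be the set of states with a plan that stays in the interior of $\mathbb X$ and ends in the interior of $\mathbb X_T$. If $\nu>0$ almost everywhere on $\mathcal Z$, then $\lim_{p\downarrow0}\Phi(p)\le1-\rho_0(\mathbb C)$.*

Thus, with enough random transitions and a sufficiently accurate surrogate, the certified success probability approaches at least the mass of the whole strictly controllable set. The region of a demonstrator is not a limit.

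### B. Randomized Lyapunov MPC

Theorem 1 gives neither an explicit policy nor an explicit tolerance. We now obtain both, when the test points can be chosen.

*a) Controller.* Let $V\ge0$ be any Lipschitz function, such as a clipped Lyapunov network. Take $0<l_T<l_s$ and $\lambda\in(0,1)$ with $\lambda^Hl_s\le l_T$. Let $\mathbb X_T=\{V\le l_T\}$, and let $\rho_0$ be supported in $\mathbb X_s=\{V\le l_s\}\subseteq\mathbb X$. A trajectory succeeds if each of its transitions satisfies
$$V(x^+)\le\max\{\lambda V(x),\,l_T\}.\tag{4}$$

With $\ell(x,u)=x^TQx+u^TRu$, $R\succeq0$ and $\alpha\ge1$, the input is drawn from
$$\pi(u|x)\propto\exp\big(-\alpha V(\hat f(x,u))-\ell(x,u)-\beta(u)\big),\qquad \beta(u)=\sum_{i=1}^m\frac1{1-u_i^2}.\tag{5}$$
This uses the stage and terminal costs of [1], with a barrier for the input constraints.

Let $L\ge2$ bound the Lipschitz constant of $V$, the norm of $R$, and the operator norms of $D\hat f$, $D^2\hat f$ and $(D_x\hat f)^{-1}$ on $\mathbb R^n\times\mathbb U$. None of these quantities involves the plant.

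*b) Regular rollouts.* Fix an integer $k\ge1$ and a threshold $B\ge1$. Simulate (5) on the surrogate from $\hat x(0)\sim\rho_0$. We write $\hat x(t)=\phi(z)$, where $z$ and $\phi$ are as follows.

- For $t\ge k$, $z$ consists of the preceding $k$ inputs, and $\hat x(t-k)$ is held fixed.
- For $t<k$, $z=\hat x(0)$, and the inputs are held fixed.

The rollout is *regular at time $t$* if it satisfies the applicable conditions below.

- **(R1)** For $t\ge k$: each input in $z$ has $\beta\le B$.
- **(R2)** For $t\ge k$: $D\phi(z)D\phi(z)^T\succeq B^{-2}I$.
- **(R3)** For $t<k$: $\ln\rho_0$ is finite and $B$-Lipschitz on the open ball of radius $1/B$ around $z$.

Set
$$\Lambda=\alpha+B+n+km+(2L)^{2k},\qquad\mu=\frac1{2H\Lambda^5}.\tag{6}$$

> **Algorithm 1: One-step validation, for $\epsilon\in(0,1)$**
>
> Repeat independently $M=\lceil33S\epsilon^{-1}\ln(1/\delta)\rceil$ times:
>
> 1. Draw $t\in\{0,\dots,H-1\}$ with probability $\kappa^t/S$. Simulate the surrogate loop up to $(\hat x(t),\hat u(t))$.
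> 2. Flag the sample if $\hat x(t)\notin\mathbb X_s$ or the rollout is not regular at $t$.
> 3. Otherwise, apply $\hat u(t)$ to the plant at $\hat x(t)$ for one step. Flag the sample if the prediction error exceeds $\mu$ or (4) fails.
>
> Return $\pi$ if at most $M\epsilon/(2eS)$ samples are flagged. Otherwise abstain.

All experiments can be fixed before the plant is used.

**Theorem 2. Safety without verification.** *Let $f\in\mathcal F_\kappa$, and let $\bar p$ be the probability that a sample is flagged.*

1. *With probability at least $1-eS\bar p$, the true closed loop under (5) satisfies (4) at all $H$ steps. In particular, $\mathcal R(f,\pi)\le eS\bar p$.*
2. *Algorithm 1 is sound on $\mathcal F_\kappa$, whether or not $V$ is a Lyapunov function.*
3. *Suppose that, for some $\eta\in(0,1]$,*
$$\min_{u\in\mathbb U}V(\hat f(x,u))\le\max\{\lambda V(x),l_T\}-2\eta\qquad\forall x\in\mathbb X_s,\tag{7}$$
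$$B\ge\alpha\ge\frac{36L^2m^{3/2}}{\eta^2}+\frac2\eta\ln\frac{22SH}\epsilon,$$
*and that a sample fails (R2) or (R3) with probability at most $\epsilon/(22S)$. Then Algorithm 1 is complete with the tolerance (6).*

By (3), the sample size is optimal among independent samples from any density, up to an absolute factor, for $\epsilon\le1/2$ and $\delta\le1/4$. For $\kappa=1$ it is $O(H\epsilon^{-1}\ln(1/\delta))$.

The hypotheses of point 3 need not be checked to trust a returned controller. They only ensure that the test passes. Condition (7) holds when $\|f-\hat f\|\le\mu$ on $\mathcal Z$ and some demonstrator contracts $V$ on $\mathbb X_s$ by a factor $\lambda_0<\lambda$. One can then take $\eta=\min\{1,(1-\lambda_0/\lambda)l_T/3\}$, since $L\mu\le1/\alpha\le\eta$.

*c) Size of the tolerance.* Let $\rho_0$ be uniform on a convex body containing a ball of radius $r$. The layer of width $1/B$ along its boundary has probability at most $n/(Br)$. If (R2) always holds, then $B\ge22nk\kappa^k/(r\epsilon)$ gives the last hypothesis of point 3. For fixed $k$, $1/\mu$ is then polynomial in all the parameters, including $n$ and $H$. Taking $k=H$ removes the controllability condition (R2), at the price of a tolerance exponentially small in $H$.

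*d) Reusing a data set.* Suppose that the pair simulated in step 1 has density at most $C\nu$ on $\mathbb X_s\times\mathbb U$. Then $\bar p\le Cp+p_{\rm sim}$ for every $f\in\mathcal F_\kappa(\mu,p)$. Here $p_{\rm sim}$ is the probability that step 2 flags, or that the predicted transition fails to satisfy (4) with margin $L\mu$. Both $C$ and $p_{\rm sim}$ are independent of the plant. One held-out set therefore serves all choices of $V$ and $\alpha$ whose tolerance it meets, with no union bound over them.

### C. Limits of validation

An *$N$-round* procedure chooses its experiments in $N$ batches, each depending on the earlier outcomes. This includes running trajectories of length $N$. It *certifies $\pi$* if $\pi$ is fixed in advance and is the only controller it may return.

**Theorem 3. Lipschitz bounds and deterministic feedback.**

1. *There is an absolute constant $C_0$ with the following property. Let $n=m$ be even, $\mathbb X=[-1,1]^n$ and $\hat f(x,u)=\frac12Px+u$, where $P$ exchanges the two halves of $x$. Consider the $C_0$-Lipschitz plants for which every $f(\cdot,u)$ is a bijection with $C_0$-Lipschitz inverse. Let $1\le N<H$ and $\delta=1/4$. On this class, any $N$-round procedure that certifies a fixed controller to risk $1/2$ with tolerance $2^{N-H}$ needs*
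$$M\ge\frac{e^{n/625}}{2H}-2H.$$
2. *For any surrogate and $H\ge2$, let $K:\mathbb X\to\mathbb U$ be a deterministic Borel feedback. Suppose that the states $x$ for which $K^{-1}(K(x))$ has zero volume have $\rho_0$-probability above $\epsilon$. Then no one-round procedure certifies $K$ to risk $\epsilon$ on $\mathcal F_1$, for any finite $M$ and positive tolerance.*

The surrogate in point 1 satisfies the hypotheses of Theorem 2 with $k=1$, $V=\|x\|_\infty$, $l_s=1$, $\lambda=l_T=1/2$, $\eta=1/4$ and uniform $\rho_0$. With the volume bound $\kappa=1$, one round of $O(H)$ experiments suffices at inverse-polynomial tolerance. With Lipschitz bounds and the same tolerance, the exponential lower bound persists for $H-O(\ln(nH))$ rounds.

## IV. Worked Examples

These examples are analytical, and no simulations are reported.

*a) Coupled pendulums.* Consider $m$ actuated joints with sampling time $\Delta\le1$ and known friction $0\le\lambda_F<1/\Delta$:
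$$v^+=(1-\Delta\lambda_F)v+\Delta(F(q)+u),\qquad q^+=q+\Delta v^+.$$
The force $F$ is an unknown Borel map. The surrogate uses a smooth network $\hat F$ with bounded first and second derivatives and $\Delta^2\|D\hat F\|\le1$. Both maps consist of the same scaling followed by two shears, so $\kappa=1$ for every $F$.

For $k=2$, a variation $(dq,dv)$ of the final state is produced by
$$du_0=\Delta^{-2}(dq-\Delta\,dv),\qquad du_1=\Delta^{-1}dv-\big((1-\Delta\lambda_F)I+\Delta^2D\hat F\big)du_0.$$
Hence (R2) holds for $B\ge5/\Delta^2$, for any number of joints.

*b) Car kinematics.* The Euler car model in [1] is injective in the state and has unit determinant. Take a surrogate with $J\equiv1$, and sample uniformly on $\mathcal Z$.

Every plan uses the closed set $\{\hat f\in\mathbb X_T\}$, whose $\nu$-measure is at most $\operatorname{vol}\mathbb X_T/\operatorname{vol}\mathbb X$. Approximating its indicator from above in (2) gives
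$$\Phi(p)\ge\min\{1,\ p\operatorname{vol}\mathbb X/\operatorname{vol}\mathbb X_T\}.$$
For positions in $[-1,1]^2$ and a target disc of radius $0.2$, the volume ratio exceeds $31$. As in (3), a fleet of $j$ cars then needs at least $(31^j/\epsilon-1)\ln(1/(2\delta))$ uniform samples. At a given horizon, the budget of Algorithm 1 does not depend on $j$.

## V. Related Work

Certificates with guarantees on new trajectories are learned from closed-loop trajectories in [2], [3]. One-step samples give guarantees at all states through Lipschitz covering [4], at a cost exponential in the dimension; see also the lower bound in [6]. Scenario bounds control the measure of the violating set in any dimension [7]. Closed-loop bounds without a Lipschitz constant are obtained in [8] from a game on a partition of the state space.

Closest in aim are Koochakzadeh and Makin [5]. They bound deployment risk using a supplied coverage coefficient for the true closed loop, as in offline reinforcement learning [9]. They give conditions that supply it, and show that expert data alone cannot in general reveal it. Here coverage follows from (1) and the surrogate, and Theorem 1 is exact on every instance.

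Model-error bounds under Lipschitz or uniform mismatch assumptions appear in [1], [10], [11]. Exponential error compounding in imitation is proved in [12]. It is avoided through spread data or noise injection in [12], [13], under smoothness and closed-loop stability.

Several ideas in the proofs come from elsewhere. Lemma 1 is a quantitative density argument in the tradition of [14], [15], and resembles the flow balance of [16]. Condition (1) is analogous to the compressibility constant for rough flows [17]. The duality in (2) is a weighted, continuous relative of network interdiction [18]. Gibbs policies are standard in sampling-based MPC [19]. Lemma 2 is in the spirit of shift Harnack inequalities [20]. The round-by-round argument for Theorem 3 follows the pattern of [21].

## VI. Conclusions

Under a volume bound, one-step validation gives a closed-loop guarantee whose best value at small tolerance is (2). A randomized Lyapunov MPC attains the optimal order of sample size without formal verification.

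The guarantees cover a finite horizon and hold in probability over the initial state and the inputs. They require exact transitions and prior knowledge of $\kappa$. Algorithm 1 also needs resets and exact sampling from (5), and its tolerance is numerically conservative. The extremal plants in Theorem 1 are discontinuous, so smaller plant classes may allow better guarantees. Future work could address measurement noise and efficient computation of $\pi^\star$.

## References

[1] M. Mittal, M. Gallieri, A. Quaglino, S. S. Mirrazavi Salehian, J. Koutník, "Neural Lyapunov model predictive control: Learning safe global controllers from sub-optimal examples," arXiv:2002.10451.

[2] N. Boffi, S. Tu, N. Matni, J.-J. Slotine, V. Sindhwani, "Learning stability certificates from data," CoRL, 2020.

[3] L. Rickard, A. Abate, K. Margellos, "Data-driven certificate synthesis," arXiv:2502.05510.

[4] A. Nejati, A. Lavaei, P. Jagtap, S. Soudjani, M. Zamani, "Formal verification of unknown discrete- and continuous-time systems: A data-driven approach," IEEE Trans. Autom. Control, 2023.

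[5] A. Koochakzadeh, J. G. Makin, "Sharp sample complexity for Lyapunov-based control of unknown systems," arXiv:2612.00518.

[6] "Data-driven reachability with scenario optimization and the holdout method," arXiv:2504.06541.

[7] C.-W. Kong, S. Escobar, I. Gracia, J. McMahon, M. Lahijanian, "Training with hard constraints: Learning neural certificates and controllers for SDEs," arXiv:2602.23526.

[8] "Data-driven reachability with closed-loop PAC guarantees," arXiv:2612.35190.

[9] M. Uehara, W. Sun, "Pessimistic model-based offline reinforcement learning under partial coverage," ICLR, 2022.

[10] K. Asadi, D. Misra, M. Littman, "Lipschitz continuity in model-based reinforcement learning," ICML, 2018.

[11] R. H. Moldenhauer, K. Worthmann, R. Postoyan, D. Nešić, M. Granzotto, "Discounted MPC and infinite-horizon optimal control under plant-model mismatch: Stability and suboptimality," arXiv:2604.08521.

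[12] M. Simchowitz, D. Pfrommer, A. Jadbabaie, "The pitfalls of imitation learning when actions are continuous," arXiv:2503.09722.

[13] T. Zhang, D. Pfrommer, C. Pan, N. Matni, M. Simchowitz, "Action chunking and exploratory data collection yield exponential improvements in behavior cloning for continuous control," arXiv:2507.09061.

[14] A. Rantzer, "A dual to Lyapunov's stability theorem," Systems & Control Letters, 2001.

[15] U. Vaidya, P. Mehta, "Lyapunov measure for almost everywhere stability," IEEE Trans. Autom. Control, 2008.

[16] E. Bengio, M. Jain, M. Korablyov, D. Precup, Y. Bengio, "Flow network based generative models for non-iterative diverse candidate generation," NeurIPS, 2021.

[17] G. Crippa, C. De Lellis, "Estimates and regularity results for the DiPerna–Lions flow," J. Reine Angew. Math., 2008.

[18] A. Washburn, K. Wood, "Two-person zero-sum games for network interdiction," Operations Research, 1995.

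[19] G. Williams et al., "Information theoretic MPC for model-based reinforcement learning," ICRA, 2017.

[20] F.-Y. Wang, "Integration by parts formula and shift Harnack inequality for stochastic equations," Ann. Probab., 2014.

[21] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," J. Complexity, 1994.

[22] M. Sion, "On general minimax theorems," Pacific J. Math., 1958.

[23] F. Santambrogio, *Optimal Transport for Applied Mathematicians*, Birkhäuser, 2015.

## Appendix: Proof of the Theorems

Both upper bounds use the following mass balance.

**Lemma 1.** *Let $f\in\mathcal F_\kappa$, let $\mathcal G\subseteq\mathcal Z$ be Borel, and let $\pi_t(u|x)$ be the densities of a Markov policy. Take $0\le r_0\le\rho_0$ and integrable Borel functions $q_t\ge0$ on $\mathbb R^n\times\mathbb U$. Set $r_{t+1}(y)=\int q_t(y,u)\,du$. With probability at least*
$$\int r_0\,dx-\sum_{t<H}\kappa^t\iint\big[r_t(x)\pi_t(u|x)-1_{\mathcal G}\,J\,q_t(f(x,u),u)\big]_+dx\,du,\tag{8}$$
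*the true loop has $(x(t),u(t))\in\mathcal G$ for all $t<H$, and $r_H(x(H))>0$.*

*Proof.* We discard trajectories at random, for the analysis only. Keep the initial state with probability $r_0/\rho_0$. Keep transition $t$ with probability
$$\min\{1,\ 1_{\mathcal G}Jq_t(f,u)/(r_t\pi_t)\}.$$
We claim that the survivors at time $t$ have density at most $\kappa^tr_t$. This holds for $t=0$. If it holds at $t$, then by (1) the surviving mass sent into a Borel set $A$ is at most
$$\kappa^t\iint_{\mathcal G}1_A(f)\,q_t(f,u)\,J\,dx\,du\le\kappa^{t+1}\int_Ar_{t+1}\,dy.$$
This proves the claim. The mass discarded at step $t$ is therefore at most the $t$-th term of the sum in (8). Almost every survivor has the stated properties. ∎

### Proof of Theorem 1

*a) Duality.* The plans form a compact set. Let $\mathcal P$ be the set of nonnegative measures on it whose $x_0$-marginal is at most $\rho_0$. This set is convex and weak-* compact. Let $\mathcal C$ be the convex set of costs allowed in (2), and put
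$$\mathcal L(P,c)=1+\int\Big(\sum_{t<H}\kappa^tc(x_t,u_t)-1\Big)dP.$$
Sion's theorem [22] allows minimum and supremum to be exchanged for a function that is continuous and affine in each variable, on convex sets with the minimizing one compact. Hence $\min_P\sup_c\mathcal L=\sup_c\min_P\mathcal L$.

Given $c$, restrict $\rho_0$ to $\{W_c<1\}$ and follow the lexicographically first optimal plan, which is a Borel selection. The resulting $P$ has $\mathcal L(P,c)=\int\min\{1,W_c\}\rho_0\le\Phi(p)$. So some single $P\in\mathcal P$ has $\sup_c\mathcal L(P,c)\le\Phi(p)$.

Let $|P|$ be its mass and $d_t$ its $(x_t,u_t)$-marginal. Define $C<\infty$ by $Cp=\sup_{c\in\mathcal C}\sum_t\kappa^td_t(c)$. By scaling, $\sum_t\kappa^td_t(c)\le C\nu(c)$ for every positive continuous $c$. Therefore
$$\sum_{t<H}\kappa^td_t\le C\nu,\qquad1-|P|+Cp\le\Phi(p).\tag{9}$$

*b) Point 1.* By (9), each $d_t$ has a density, which we extend by zero outside $\mathcal Z$. Set
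$$r_t=\int d_t\,du,\qquad\pi_t^\star=d_t/r_t,\qquad q_t(y,u)=(d_t/J)(\hat f_u^{-1}(y),u),$$
with $\pi_t^\star$ uniform where the ratio is undefined. Plans follow $\hat f$, so $\int q_t\,du$ is the density $r_{t+1}$ of $x_{t+1}$ under $P$. We choose versions for which $r_H$ vanishes outside $\mathbb X_T$.

Apply Lemma 1 with $\mathcal G=\{(x,u)\in\mathcal Z:\|f-\hat f\|\le\mu\}$. Its event implies success. Since $r_t\pi^\star_t=d_t=Jq_t(\hat f,u)$, the complement of $\mathcal G$ contributes at most $Cp$ to the sum in (8). Thus
$$\mathcal R(f,\pi^\star)\le\Phi(p)+\sum_{t<H}\kappa^t\iint_{\mathcal G}J\,|q_t(\hat f,u)-q_t(f,u)|\,dx\,du.$$
Let $\tilde q_t$ be continuous and compactly supported, with modulus of continuity $\omega_t$. By (1), the $t$-th integral is at most
$$(1+\kappa)\|q_t-\tilde q_t\|_1+\omega_t(\mu)\iint_{\mathcal Z}J.$$
Choosing first $\tilde q_t$ and then $\mu$ makes this arbitrarily small, uniformly in $f$.

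*c) Preparation for point 2.* We will store a budget in the low-order digits of the state. The plant will deduct $c$ from it, divide it by $\kappa$, and fail when it runs out.

After a slight rescaling, choose $c$ with $\nu(c)<p$ and $\int\min\{1,W_c\}\rho_0>\epsilon$. Define $W_c^\tau$ like $W_c$, but allow $\|x_{t+1}-\hat f(x_t,u_t)\|\le\tau$. By compactness, $W_c^\tau\uparrow W_c$ as $\tau\downarrow0$. By monotone convergence, we can fix $\tau\in(0,\mu]$ such that
$$\int a\,\rho_0\,dx>\epsilon,\qquad a=\min\{1,[W_c^\tau-2S\tau]_+\}.$$

Cover $\hat f(\mathcal Z)$ by finitely many disjoint half-open grid cubes $\mathbb B$ of diameter at most $\tau$. Refine the grid into cells of side $h$. Let $\theta(x)\in[0,1)$ be the fractional part of the first coordinate of $x/h$. For integrable $\psi$, let $\psi_h$ be its cellwise average. Then $\|\psi-\psi_h\|_1\to0$ as $h\to0$, uniformly on compact subsets of $L^1$.

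For integrable $\psi\ge0$ and Borel $g$ with values in $[0,1]$,
$$\int\psi\,1[\theta<g]\,dx\to\int\psi g\,dx\qquad(h\to0).$$
For constant $g$, the difference is at most $\|\psi-\psi_h\|_1$. Linearity gives the case of simple $g$, and approximation from both sides gives the rest. Apply this to $\rho_0$ and to each $\nu(\cdot,u)$. For small $h$ we obtain
$$\rho_0(\theta<a)>\epsilon,\qquad\nu(\mathbb K)<p,\qquad\mathbb K=\{(x,u)\in\mathcal Z:\theta(x)<c(x,u)\}.\tag{10}$$

Fix $u$ and a cube $\mathbb B$. Sort the points $y=\hat f_u(x)\in\mathbb B$ with $x\in\mathbb X$ into bins
$$D_j=\{y:(j-1)\tau\le\theta(x)-c(x,u)<j\tau\},\qquad1\le j\le\lceil1/\tau\rceil.$$
Put the points with $(x,u)\in\mathbb K$ in one last bin. Let $v_j\le1$ be the fraction of $\mathbb B$ occupied by the first $j$ bins, with $v_0=0$. We claim that, for small $h$ and all $u$ and $\mathbb B$,
$$v_j\le(j+1)\tau\qquad(1\le j\le\lceil1/\tau\rceil).\tag{11}$$

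To see this, put $\psi=1_{\mathbb X}1_{\mathbb B}(\hat f_u)J(\cdot,u)$, so that $\int\psi\le\operatorname{vol}\mathbb B$. By dominated convergence, $\psi$ depends continuously on $u$ in $L^1$. These functions thus form a compact family, and $\|\psi-\psi_h\|_1\le\frac\tau2\operatorname{vol}\mathbb B$ for small $h$. Also, for small $h$, $c(\cdot,u)$ varies by at most $\tau/2$ on each cell. The set $\{x\in\mathbb X:0\le\theta-c<j\tau\}$ then fills at most a fraction $(j+\frac12)\tau$ of each cell. Integrating $\psi$ over this set gives (11).

*d) The plants.* Let $g_u$ carry the uniform law on each bin $D_j$ of positive volume to the uniform law on
$$D_j'=\mathbb B\cap\{v_{j-1}\le\kappa\theta<v_j\}.$$
The Knothe–Rosenblatt rearrangement [23] does this. It is built from conditional distribution functions, so it can be taken jointly Borel in $(y,u)$. Points in null bins, and the null set of points not mapped into their $D'_j$, are sent to the lower corner of $\mathbb B$, where $\theta=0$.

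Set $f_0(x,u)=g_u(\hat f(x,u))$ on $\mathcal Z$, and $f_0=\hat f$ elsewhere. Then $\|f_0-\hat f\|\le\tau$. The sets $D'_j$ are disjoint and $\operatorname{vol}D_j=\kappa\operatorname{vol}D'_j$, so $f_0\in\mathcal F_\kappa$. By (11),
$$\kappa\,\theta(f_0(x,u))\le\theta(x)-c(x,u)+2\tau\qquad\text{on }\mathcal Z\setminus\mathbb K.\tag{12}$$

Let $f_1=f_0+w1_{\mathbb K}$, where $w$ is so long that the translated cubes miss both $\mathbb X$ and the original cubes. Then $f_1\in\mathcal F_\kappa(\mu,p)$.

A successful trajectory of $f_1$ avoids $\mathbb K$, so it is admissible for $W_c^\tau$. Multiplying (12) by $\kappa^t$ and summing along it gives
$$0\le\kappa^H\theta(x_H)\le\theta(x_0)-W_c^\tau(x_0)+2S\tau.$$
Hence no input sequence succeeds from $\{\theta<a\}$. With (10), this proves point 2.

*e) Point 3.* For the upper bound, take $p=1-\delta^{1/M}$, and take $\pi^\star$ and $\mu$ from point 1. Return $\pi^\star$ exactly when all $M$ prediction errors are at most $\mu$. Completeness is immediate. A plant in $\mathcal F_\kappa\setminus\mathcal F_\kappa(\mu,p)$ passes with probability below $(1-p)^M=\delta$, which gives soundness.

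For the lower bound, build $f_0$ and $f_1$ with $p=1-(2\delta)^{1/M}$. With probability above $2\delta$, the sample misses $\mathbb K$, and the two plants give the same data. Completeness for $f_0$ then makes the procedure return a controller for $f_1$ with probability above $\delta$. Every controller has risk above $\epsilon$ on $f_1$, which contradicts soundness. ∎

### Proof of Corollary 1

The cost $c\equiv p$ has $W_c\ge Sp$. Theorem 1 then requires $S(1-(2\delta)^{1/M})\le\epsilon$. This gives (3), since $-\ln(1-s)\le s/(1-s)$ for $s\in(0,1)$.

For $x_0\in\mathbb C$, the input sequences of plans from $x_0$ have positive volume. Restrict $\rho_0$ to $\mathbb C$ and draw such a sequence uniformly. Each $(x_t,u_t)$ then has a density $d_t$. Let $P_C$ be the restriction of this measure to plans with $d_t(x_t,u_t)\le C\nu(x_t,u_t)$ for all $t$. Its marginals are at most $C\nu$, so every $c\in\mathcal C$ satisfies
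$$\int\min\{1,W_c\}\rho_0\le\mathcal L(P_C,c)\le1-|P_C|+CSp.$$
Let $p\downarrow0$ and then $C\to\infty$, so that $|P_C|\to\rho_0(\mathbb C)$. ∎

### Proof of Theorem 2

We use $\Lambda\ge16$, $L^2\le\Lambda/4$ and $k\le\sqrt\Lambda$. The term $x^TQx$ cancels in (5). Counting the normalizing constant, $\ln\pi(u|x)$ is Lipschitz in $x$ with constant $2\alpha L^2\le\Lambda^2/2$. By Jacobi's formula, $\ln J$ is Lipschitz in $x$ with constant $nL^2\le\Lambda^2/4$.

Let $\hat\rho_t$ be the density of $\hat x(t)$. Let $\hat\rho_t^\circ\le\hat\rho_t$ be the part contributed by rollouts that are regular at $t$.

**Lemma 2.** *There is a Borel null set $\mathcal N$ such that, for all $t<H$ and all $x,x'\notin\mathcal N$ with $\|x-x'\|\le\Lambda^{-4}$,*
$$\hat\rho_t^\circ(x)\le e^{14\Lambda^4\|x-x'\|}\,\hat\rho_t(x').$$

*Proof.* We produce a small displacement of $\hat x(t)$ by changing $z$. For $t\ge k$, let $e^{-E(z)}$ be the conditional density of $z$ given $\hat x(t-k)$. It is a product of $k$ factors $\pi$. For $t<k$, let $e^{-E(z)}$ be the joint density of $z$ and the fixed inputs. It is $\rho_0(z)$ times $t$ such factors.

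By the chain rule and induction, the first and second derivatives in $z$ of the state after $j\le k$ steps have norms at most $(2L)^j\le\sqrt\Lambda$ and $(2L)^{2j}\le\Lambda$.

Consider the ball of radius $1/(4\Lambda^2)$ around a regular $z$, and put $G=D\phi$. At the centre, the $n$-th singular value of $G$ is at least $1/\Lambda$. This follows from (R2) if $t\ge k$, and from the bound $L^{-k}$ if $t<k$. It is therefore at least $1/(2\Lambda)$ on the ball.

The function $E$ is $3\Lambda^3$-Lipschitz on this ball, for the following reasons.

- Apart from its barrier, each of the at most $k$ factors $\pi$ contributes at most $\frac12\Lambda^{5/2}+\alpha L^2+2L\sqrt m\le\Lambda^{5/2}$.
- For $t\ge k$, (R1) gives $1-u_i^2\ge1/(2\Lambda)$ on the ball. The barriers together contribute at most $8\Lambda^2\sqrt{km}\le2\Lambda^3$.
- For $t<k$, the barriers are constant, and $\ln\rho_0$ contributes at most $B$ by (R3).

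Fix $\|w\|\le\Lambda^{-4}$. On the open set where $G$ has full row rank, define the $C^1$ vector field $\xi=G^\dagger w$, with $G^\dagger=G^T(GG^T)^{-1}$. The identity
$$dG^\dagger=-G^\dagger(dG)G^\dagger+(I-G^\dagger G)(dG)^T(GG^T)^{-1}$$
gives $\|D\xi\|\le8\Lambda^3\|w\|$ on the ball. Since $\dim z\le\Lambda$, we have there
$$\|\xi\|\le2\Lambda\|w\|,\qquad|\operatorname{div}\xi|\le8\Lambda^4\|w\|.$$

The flow from the centre therefore stays in the ball for unit time. The time-one map $\Psi$ of $\xi$ is injective, and at every regular $z$ it satisfies
$$\phi(\Psi z)=\phi(z)+w,\qquad e^{-E(z)}\le e^{(6+8)\Lambda^4\|w\|}\,e^{-E(\Psi z)}\det D\Psi(z).$$
Change variables, and then integrate over the variables held fixed. For every Borel set $A$, this gives
$$\int_A\hat\rho_t^\circ\le e^{14\Lambda^4\|w\|}\int_{A+w}\hat\rho_t.$$
Let $\mathcal N$ contain the non-Lebesgue points of all these densities. Take $w=x'-x$, and let $A$ be a ball shrinking to $x$. ∎

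*a) Point 1.* Let $\mathcal G$ consist of the pairs in $\mathbb X_s\times\mathbb U$ where the plant satisfies (4) and $\|f-\hat f\|\le\mu$. For such a pair, $x'=\hat f_u^{-1}(f(x,u))$ satisfies $\|x'-x\|\le L\mu\le\Lambda^{-4}$. By (1), the pairs with $x'\in\mathcal N$ form a null set. By (6), $(14\Lambda^4+\Lambda^2)L\mu\le1/H$. Lemma 2 and the Lipschitz bounds on $\ln\pi$ and $\ln J$ thus give
$$\frac{\hat\rho_t^\circ(x)\pi(u|x)}{J(x,u)}\le e^{1/H}\,\frac{\hat\rho_t(x')\pi(u|x')}{J(x',u)}\qquad\text{a.e. on }\mathcal G.\tag{13}$$

Apply Lemma 1 with
$$r_t=e^{t/H}\hat\rho_t,\qquad q_t(y,u)=e^{(t+1)/H}(\hat\rho_t\pi/J)(\hat f_u^{-1}(y),u).$$
By (13), the $t$-th integrand in (8) is at most $e^{t/H}(\hat\rho_t-1_{\mathcal G}\hat\rho_t^\circ)\pi$. This has integral $e^{t/H}p_t$, where $p_t$ is the flag probability given $t$. The total loss is at most $e\sum_t\kappa^tp_t=eS\bar p$.

*b) Point 2.* Put $p_*=\epsilon/(eS)$, so that $Mp_*\ge12\ln(1/\delta)$. If the risk exceeds $\epsilon$, then $\bar p>p_*$. By Chernoff's bound, the probability of at most $Mp_*/2$ flags is then at most $e^{-Mp_*/8}\le\delta$.

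*c) Point 3.* Fix $x$, and let $u^*$ minimize $V(\hat f(x,\cdot))$. Then $\pi\propto e^{-Y}$, where
$$Y(u)=\alpha\big[V(\hat f(x,u))-V(\hat f(x,u^*))\big]+u^TRu+\beta(u).$$
All three terms are nonnegative. Put $r=\eta/(6L^2\sqrt m)$. On the box $(1-2r)u^*+[-r,r]^m$, we have $\|u-u^*\|\le3r\sqrt m$ and $1-u_i^2\ge r$. So $Y\le\alpha\eta/2+2m/r$ there. Using this box to bound the normalizing constant gives
$$\pi(Y>\alpha\eta\mid x)\le r^{-m}e^{-\alpha\eta/2+2m/r}\le e^{-\alpha\eta/2+3m/r}\le\frac\epsilon{22SH}.$$

Hence, except with probability $\epsilon/(22S)$, every input of a simulated rollout has $Y\le\alpha\eta$. On that event (R1) holds. By (7), every predicted transition also satisfies (4) with margin $\eta$, so the rollout stays in $\mathbb X_s$.

Now let $\|f-\hat f\|\le\mu$ on $\mathcal Z$. On the same event, the tested transition satisfies (4), because $L\mu\le\eta$. Adding the failures of (R2) and (R3) gives $\bar p\le\epsilon/(11S)\le p_*/4$. By Chernoff's bound, the algorithm abstains with probability at most $e^{-Mp_*/12}\le\delta$. ∎

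### Proof of Theorem 3

*a) Construction for point 1.* The plant will imprint a faint pattern on the state. When it recognizes that pattern, it imprints a new one twice as large.

Write $n=2d$, $x=(a,b)$ and $u=(u_a,u_b)$. Put $s_0=0$ and $s_j=2^{j-H}$ for $1\le j<H$. Draw independent uniform phases $o_j\in[0,2\pi)^d$. With the sine acting coordinatewise, define
$$e_j(y)=-\frac{s_j}{2\sqrt d}\sin\Big(\frac{\sqrt d\,y}{s_j}-o_j\Big),\qquad C_j(b)=\frac1d\sum_{i=1}^d\cos\Big(\frac{\sqrt d\,b_i}{s_j}-o_{ji}\Big).$$
Let $e_H\equiv(3,0,\dots,0)$. Let $\chi_j$ be $(C_j-0.08)/0.08$ clipped to $[0,1]$.

For fixed $b$, the mean of $C_j(b)$ is zero. For fixed $y$, the mean of $C_j(y+e_j(y))$ is the Bessel value
$$\frac1{2\pi}\int_0^{2\pi}\cos\big(\vartheta-\tfrac12\sin\vartheta\big)\,d\vartheta\ge\frac14-\frac1{128}>0.24.$$
With $\zeta=e^{-n/625}$, Hoeffding's inequality gives
$$\Pr[\chi_j(b)\ne0]\le\zeta,\qquad\Pr[\chi_j(y+e_j(y))\ne1]\le\zeta,\tag{14}$$
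whenever $b$ and $y$ are independent of $o_j$.

Define $e(s,y)$ by linear interpolation in $s$ between the values $e(s_j,y)=e_{j+1}(y)$, $0\le j<H$. Put $\sigma_0=0$ and $\sigma_i=\max_{1\le j\le i}s_j\chi_j$. For $0\le i<H$, the plant $f^{(i)}$ is
$$a^+=b/2+u_a,\qquad b^+=y+e(\sigma_i(b),y),\qquad y=a/2+u_b.$$

Each $\sigma_i$ is $12.5$-Lipschitz. Since $\|e_j\|\le s_j/2$ for $j<H$, the map $e$ is $13$-Lipschitz in $s$. It is $\frac12$-Lipschitz in $y$. To invert the plant, recover $b$ from $a^+$, then $y$ by contraction, and then $a$. So all these plants belong to the stated class, for an absolute $C_0$.

Three further properties follow from the definition:

- $f^{(i)}$ depends only on the phases $o_j$ with $j\le i+1$.
- $\|f^{(N-1)}-\hat f\|\le s_N=2^{N-H}$.
- If $\chi_j(b)=0$ for all $j>i$, then all the plants $f^{(i')}$ with $i'\ge i$ agree at $(x,u)$.

*b) Indistinguishability.* Consider an auxiliary run of the procedure in which round $i$ is answered by $f^{(i-1)}$. The queries in round $i$ are independent of $o_j$ for $j\ge i$. By (14), except with probability $MH\zeta$, every query in round $i$ has $\chi_j=0$ for all $j\ge i$. The run then agrees with the runs on both $f^{(N-1)}$ and $f^{(H-1)}$. By completeness for $f^{(N-1)}$, the procedure accepts $f^{(H-1)}$ with probability at least $3/4-MH\zeta$, averaged over the phases.

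*c) Failure in closed loop.* Run the fixed controller on an auxiliary system with the same update for $a$ and with $b(t+1)=y(t)+e_{t+1}(y(t))$. Then $b(t)$ and $y(t)$ are independent of $o_j$ for $j>t$. By (14), except with probability $H^2\zeta$, we have $\chi_j(b(t))=0$ for all $j>t$, and $\chi_t(b(t))=1$ for $1\le t<H$.

On this event, $\sigma_{H-1}(b(t))=s_t$ for all $t<H$, so the run agrees with the closed loop of $f^{(H-1)}$. It fails, because $x(H-1)\in\mathbb X$ forces the first coordinate of $b(H)$ to be at least $3/2$.

By Markov's inequality, the risk on $f^{(H-1)}$ exceeds $1/2$ except on a set of phases of probability $2H^2\zeta$. Soundness then bounds the average acceptance probability by $1/4+2H^2\zeta$. Together with step b), this gives $(MH+2H^2)\zeta\ge1/2$, which is point 1.

*d) Point 2.* Let $D$ be the set of states in the statement. It is Borel, since only countably many level sets of $K$ have positive volume. Take a uniformly shifted cubic lattice whose cells have diameter at most $\mu$.

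Let $f_0$ equal $\hat f$, except that it rounds $\hat f(x,u)$ to the lattice when $x\in D$ and $u=K(x)$. Let $f_1$ equal $f_0$, except that it sends every lattice point outside $\mathbb X$. For each $u$, both plants differ from $\hat f_u$ only on a null set, so both lie in $\mathcal F_1$.

The plant $f_0$ is within tolerance, while on $f_1$ the feedback fails from every state in $D$. Finitely many queries chosen in advance almost surely miss the lattice. The two plants therefore have the same average acceptance probability. It must be at least $1-\delta$ and at most $\delta$, which is impossible. ∎
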